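# THE POSSIBLE RATES OF THE ONE-SIDED APPROXIMATION ERROR IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

Let $a=\pm1$ be the label of a semialgebraic subset of a cube in $\mathbb R^n$. Let $I_+(a,R)$ be its distance to the ball of radius $R$ of a reproducing kernel Hilbert space, when overshooting the label does not count as an error. We ask which rates of convergence $I_+$ can have for a fixed Gaussian or inverse multiquadric kernel.

Every dimension brings a further rate: for each integer $2\le d\le n$ we construct a set with $\ln(1/I_+)\asymp(\ln R)^{1-1/d}$. The exponent $1/2$ is the worst possible, and it occurs exactly when the set has a corner. No exponent between $1/2$ and $2/3$ occurs. In the plane we find all the rates. There are three for the Gaussian kernel and two for the multiquadric.

*Keywords*: Learning theory; approximation error; support vector machine; semialgebraic set; rational approximation; plurisubharmonic function.

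## 1. Introduction

Smale and Zhou [11] studied the distance $I(a,R)$ from a function $a$ to the ball of radius $R$ in a space generated by a kernel. Their model targets for support vector machines were characteristic functions. For these they ruled out polynomial decay with smooth kernels, and obtained logarithmic upper bounds.

If $a=\pm1$, then $|a-b|=|1-ab|$, and a support vector machine pays only for the positive part of $1-ab$. This suggests the following problem. Which **rates of convergence** are possible for

$$I_+(a,R):=\inf_{\|b\|_K\le R}\|(1-ab)_+\|_{L^q(X)},\qquad R\to\infty,\tag{1.1}$$

and what feature of the set $\{a=1\}$ selects the rate?

Throughout, $1\le q<\infty$, $n\ge2$ and $X=[-1,1]^n$. The set $E\subset X$ is semialgebraic, that is, a Boolean combination of polynomial inequalities. We assume $0<|E|<|X|$ and put $a=2\chi_E-1$. The norm $\|\cdot\|_K$ is that of the reproducing kernel Hilbert space of $K(x,t)=k(x-t)$, where $k$ is one of the two examples treated in [11, Sec. 6]:

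$$k(x)=e^{-|x|^2/c^2}\qquad\text{or}\qquad k(x)=(c^2+|x|^2)^{-\alpha/2},\quad \alpha>n.$$

Write

$$\Lambda(R):=\ln\big(1/I_+(a,R)\big).$$

Estimates are for large $R$. The constants $C$, and those implied by $\asymp$, may depend on $E$, $k$, $q$ and $n$.

We say that $a$ has a **corner** if there is a real analytic map $\Phi:[-1,1]^2\times[0,1]^m\to X$, for some $m\ge0$, which has rank $n$ at some point and satisfies

$$a(\Phi(u,v,w))\,a(\Phi(u,-v,w))=\operatorname{sgn}u\qquad\text{a.e.}\tag{1.2}$$

Thus the label changes across $v=0$ for $u<0$, and stops doing so for $u>0$. Rectangles and other convex polytopes in the interior of $X$ have corners.

The Gaussian kernel in the plane gives a first picture of the answer.

**Proposition 1.1.** *Let $n=2$ and let $k$ be Gaussian. Then*

$$\Lambda(R)\asymp\begin{cases}\ln R,&\text{if }a\text{ is a.e. the sign of a polynomial},\\ \sqrt{\ln R},&\text{if }a\text{ has a corner},\\ \ln R/\sqrt{\ln\ln R},&\text{in all other cases}.\end{cases}$$

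For the multiquadric, the last rate becomes $\ln R$ and the other two are unchanged. Our main result shows that no finite list serves in all dimensions.

**Theorem 1.1.** *For each integer $2\le d\le n$ there is a set $E\subset X$, defined by two polynomial inequalities, such that for both kernels*

$$\Lambda(R)\asymp(\ln R)^{1-1/d}.$$

The first two of these exponents are the two smallest that any semialgebraic set can have.

**Theorem 1.2.** *For both kernels, if $a$ has a corner, then $\Lambda(R)\asymp(\ln R)^{1/2}$. If $a$ has no corner, then $\Lambda(R)\ge(\ln R)^{2/3}/C$.*

At the fast end of the scale the kernels differ. Call $a$ an **analytic sign** if, near every point of $X$, it agrees a.e. on $X$ with the sign of a real analytic function. The boundary of $E$ may be singular.

**Theorem 1.3.** *Let $a$ be an analytic sign which is not a.e. the sign of a polynomial. Then $\Lambda(R)\asymp\ln R/\sqrt{\ln\ln R}$ for the Gaussian kernel, and $\Lambda(R)\asymp\ln R$ for the multiquadric.*

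So the Gaussian kernel has at least $n+1$ rates in $\mathbb R^n$. We expect that there are no others, but we prove this only for $n=2$.

Polynomial bounds for classes separated by a function of the Hilbert space go back to Chen, Wu, Ying and Zhou [5], and the first line of Proposition 1.1 is of that kind. Steinwart and Scovel [13] remarked that they knew no weak condition giving polynomial decay at a fixed width. They, and later Xiang and Zhou [15], let the width shrink.

The closest earlier work concerns threshold functions. Beigel, Reingold and Spielman [3] represented intersections of halfspaces by means of Newman's rational approximation [9], and Klivans and Servedio [7] estimated the resulting margin. The general bound $\Lambda\ge\sqrt{\ln R}/C$ is in substance their argument. Degree lower bounds for an intersection of two halfspaces began with Minsky and Papert [8] and were made sharp by Sherstov [10]. These correspond to the simplest corner. Our test on four signs is a form of the fan criterion of real algebraic geometry [2], and the use of resolution in separation problems follows [1]. These algebraic results give no rates.

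In Sec. 2 the problem is translated into one about polynomials and bounded holomorphic functions. Section 3 contains the geometry. Approximants are constructed in Sec. 4, and Sec. 5 gives a method for proving that they are optimal. Theorem 1.1 is proved in Sec. 6.

## 2. Analysis for Support Vector Machines

Suppose that samples are drawn uniformly from $X$ and labelled by $a$. Up to normalization, the approximation term in the error analysis of the soft margin classifier [5, 13] is

$$\mathcal D(\lambda)=\inf_b\big\{\|(1-ab)_+\|_q^q+\lambda\|b\|_K^2\big\}.$$

It satisfies

$$\min\{1,I_+(a,\lambda^{-1/2})^q\}\le\mathcal D(\lambda)\le I_+(a,\lambda^{-1/4})^q+\lambda^{1/2}.$$

Hence our results also describe $\ln(1/\mathcal D(\lambda))$, with $1/\lambda$ in place of $R$.

Recall [14] that $\|f\|_K^2$ is the least value of $(2\pi)^{-n}\int|\hat f|^2/\hat k$ over the extensions of $f$ to $\mathbb R^n$. For the multiquadric,

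$$C^{-1}e^{-2c|\xi|}\le\hat k(\xi)\le Ce^{-c|\xi|/2}.$$

By Fourier inversion and the Cauchy–Schwarz inequality, for both kernels $f$ extends holomorphically to $U=\{|\operatorname{Im}z|<c/8\}$, with $|f|\le C\|f\|_K$. For the Gaussian, $f$ is entire and $|f(z)|\le C\|f\|_Ke^{C|z|^2}$.

An **$(S,L)$-classifier** is a holomorphic function $f$ on $U$, real on $\mathbb R^n$, with

$$|f|\le e^S,\qquad|\{x\in X:af<1\}|\le e^{-L}.$$

The parameters $S$ and $L$ are always large, and $\|\cdot\|_X$ denotes the maximum norm on $X$.

**Lemma 2.1.** *If $I_+(a,R)<e^{-L-1}$, then there is an $(S,L)$-classifier with $S=\ln R+C$, and $L\le CS$. For the Gaussian kernel there is also a polynomial $Q$ of degree at most $CS/\ln S$ with $\|Q\|_X\le e^S$ and $|\{aQ<1\}|\le e^{-L}$.*

**Proof.** By Chebyshev's inequality, some $b$ with $\|b\|_K\le R$ has $|\{ab<1/2\}|\le e^{-L}$. Take $f=2b$. This function changes sign on $X$ and has Lipschitz constant at most $Ce^S$. So $|f|<1$ on a subset of $X$ of measure at least $e^{-nS}/C$, which gives $L\le CS$.

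For the Gaussian, apply Cauchy's estimate on the ball of radius $\sqrt S$. The Taylor polynomial of $4b$ of degree $D$ has error at most $e^{CS}(n/S)^{D/2}$ on $X$. This is at most $1$ for some $D\le CS/\ln S$. □

In particular, $\Lambda(R)\le C\ln R$ always holds.

For the other direction, fix a polynomial $\Pi\ne0$ with $\|\Pi\|_X\le1$, and put

$$X_L=\{x\in X:|\Pi(x)|\ge e^{-L}\}.$$

The Remez inequality gives $|X\setminus X_L|\le Ce^{-L/C}$.

**Lemma 2.2.** *Let $S\ge L$ and $\max\{2,S/L\}\le D\le S$. Suppose that a polynomial $Q$ satisfies*

$$\deg Q\le D,\qquad\|Q\|_X\le e^S,\qquad aQ\ge1\ \text{ a.e. on }X_L.\tag{2.1}$$

*Then $\Lambda(R)\ge L/C$, provided that $\ln R\ge C(S+D\ln D)$ for the Gaussian, or $\ln R\ge CS$ for the multiquadric.*

**Proof.** For a polynomial $T$ of degree at most $D'$, where $D'\ge2$, we first find a multiplier $\omega$ with $1\le\omega\le e^{CD'}$ on $X$ that controls $\|\omega T\|_K$. The coefficients of $T$ have absolute sum at most $e^{CD'}\|T\|_X$.

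For the Gaussian take $\omega=e^{(n-|x|^2)/c^2}$. The functions $\sqrt{(2/c^2)^{|\beta|}/\beta!}\;x^\beta e^{-|x|^2/c^2}$ have norm one [12]. Hence

$$\|\omega T\|_K\le e^{CD'\ln D'}\|T\|_X.$$

For the multiquadric take $\omega=e^{D'(n-|x|^2)}$. The entire extension of $\omega T$ is at most $e^{CD'}\|T\|_Xe^{-|x|^2/2}$ in modulus at $x+iy$, for $|y|\le c\sqrt n$. Also $1/\hat k\le C\sum_{j,\pm}e^{\pm2c\sqrt n\,\xi_j}$. Plancherel's theorem gives

$$\|\omega T\|_K\le e^{CD'}\|T\|_X.$$

Now let $m=\lceil C_1S/L\rceil$ and $T=(e^L\Pi^2)^mQ$. Then $D'=D+2m\deg\Pi\le CD$ and $\|T\|_X\le e^{CS}$, so $b=\omega T$ has the required norm. Almost everywhere, $ab\ge1$ on $X_{L/2}$ and $ab\ge0$ on $X_L$. On $X\setminus X_L$,

$$|b|\le\exp\{C(D+2m\deg\Pi)+S-mL\}\le1,$$

if $C_1$ and $L$ are large. Thus $(1-ab)_+$ is at most $2$ and vanishes on $X_{L/2}$. □

If $a=\operatorname{sgn}g$ for a polynomial $g$ with $\|g\|_X\le1$, take $\Pi=g$ and $Q=e^Lg$. This proves $\Lambda(R)\asymp\ln R$ in that case, for both kernels.

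## 3. Corners and Sign Patterns

Fix a squarefree polynomial $P$, divisible by every $1\pm x_i$, such that $a$ is locally constant on $X'=X\setminus\{P=0\}$. Consider an interior point of $X$ where $P=0$ and $\nabla P\neq0$. Call it **active** if $a$ differs on the two sides of $\{P=0\}$, and **silent** otherwise. We shall use the fact that an analytic set of codimension at least two does not disconnect a convex open set.

**Lemma 3.1.** *If $a$ is not a.e. the sign of a polynomial, then some real factor $P_0$ of $P$, irreducible over $\mathbb C$, vanishes at an active point and at a silent point.*

**Proof.** Suppose that no irreducible real factor has zeros of both kinds. Let $g$ be the product of those with active zeros. Then $a\operatorname{sgn}g$ extends to a locally constant function on the connected set $X^\circ\setminus\{P=0,\ \nabla P=0\}$, a contradiction. Finally, an irreducible real polynomial with a nonsingular real zero is irreducible over $\mathbb C$. □

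We need Hironaka's theorem [6] in the following form. There are a compact nonsingular real algebraic set $M$ in a Euclidean space and a birational regular map $\pi:M\to\mathbb{RP}^n$, biregular over $\{P\ne0\}\subset\mathbb R^n$, with this property. At each $y\in\pi^{-1}(\mathbb R^n)$, the function $P\circ\pi$ is a unit times a monomial in a regular system of parameters $t_1,\dots,t_n$ of the local ring $\mathcal R_y$ of regular functions. By unique factorization, the same holds for every factor of $P$.

Write $z(x)=\pi^{-1}(x)$. The coordinates of $z$ are bounded rational functions of $x$. Let $M_X$ be the closure of $z(X')$. A nonzero rational function has a.e. the sign of a polynomial, namely its numerator times its denominator.

**Lemma 3.2.** *Suppose that $a$ has no corner. Then for each $y\in M_X$ there are a neighborhood $U_y$ and a polynomial $g\neq 0$ such that $a=\operatorname{sgn}g$ a.e. on $\{x\in X':z(x)\in U_y\}$.*

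**Proof.** Take a small box $\{|t_i|<\delta\}$ and index its open orthants by the group $\{\pm1\}^n$. Each orthant either is mapped by $\pi$ outside $X$, or is mapped into $X'$ and carries a constant label.

The sign of $1\pm x_i$ on the orthants is plus or minus a character. So the orthants of the second kind form a coset $\sigma\Gamma$ of a subgroup $\Gamma$.

If $\alpha\mapsto a(\sigma)a(\sigma\alpha)$ is a character of $\Gamma$, it extends to $\{\pm1\}^n$. Then $a$ is the sign of plus or minus a monomial in $t$, as required.

Otherwise there are $\alpha,\beta\in\Gamma$ with

$$a(\sigma)a(\sigma\alpha)a(\sigma\beta)a(\sigma\alpha\beta)=-1.$$

For $w\in[0,1]^n$, let $\Phi(u,v,w)$ be the image under $\pi$ of the point with coordinates

$$t_i=\tfrac{\delta}{3}\,\sigma_i(1+w_i)\,u^{(1-\alpha_i)/2}\,v^{(1-\beta_i)/2}.$$

This map takes values in $X$ and has rank $n$ where $uv\ne0$. It satisfies (1.2), after replacing $u$ by $-u$ if necessary. So $a$ would have a corner. □

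Let $\mathcal O_p$ be the ring of real analytic germs at $p$. It is a Noetherian unique factorization domain.

**Lemma 3.3.** *Let $a$ be an analytic sign and $p\in X$. There are finitely many $\Psi_j\in\mathcal O_p[z]$ and polynomials $g_j\neq0$ such that, a.e. on $X$ near $p$,*

$$a\,g_j\Psi_j\ge0,\qquad\sum_j|\Psi_j|\ge1.$$

**Proof.** Write $a=\operatorname{sgn}g$ near $p$, with $g\in\mathcal O_p$ squarefree. Factor $g=g'g''$, where $g'$ divides $P$ and $g''$ is prime to $P$. In $X^\circ$ near $p$, the function $\operatorname{sgn}g''=a\operatorname{sgn}g'$ is locally a.e. constant off $\{P=g''=0\}$. That set has codimension at least two, so the function is a.e. constant. We may therefore assume that $g$ divides $P$.

Let $y\in\pi^{-1}(p)$. As an analytic germ at $y$, the function $g\circ\pi$ is a unit times a monomial $t^\gamma$. We show that this unit is a quotient of elements of $\mathcal O_p[z]$.

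Let $\mathcal S$ be the ring of germs at $y$ of the form $A/B$, with $A,B\in\mathcal O_p[z]$ and $B(y)\ne0$. It is a Noetherian local ring containing $\mathcal R_y$. Its maximal ideal $\mathfrak m$ is generated by the functions $x_i-p_i$ and $z_i-y_i$. These lie in $\mathcal R_y$, so $\mathfrak m=(t_1,\dots,t_n)\mathcal S$.

Hence every element of $\mathcal S$ is congruent modulo $\mathfrak m^\ell$ to a polynomial in $t$ of degree less than $\ell$, which must be its Taylor polynomial. The Taylor polynomials of $g\circ\pi$ are divisible by $t^\gamma$. By Krull's intersection theorem,

$$g\circ\pi\in\bigcap_\ell\,(t^\gamma\mathcal S+\mathfrak m^\ell)=t^\gamma\mathcal S.$$

Thus $gB=t^\gamma A$ with $A(y)B(y)\ne0$. After clearing polynomial denominators, this is an identity between analytic functions of $x$ on a ball about $p$. It holds on a nonempty open subset, and therefore on the whole ball.

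Put $\Psi_y=AB$, and let $g_y$ be a polynomial with the sign of $t^\gamma$. Then $ag_y\Psi_y\ge0$ a.e. on $X$ near $p$, and $\Psi_y(y)\ne0$. Since $M$ is compact, finitely many $\Psi_y$ have no common zero over a closed neighborhood of $p$. Multiply them by a large constant. □

**Lemma 3.4.** *If $n=2$ and $a$ has no corner, then $a$ is an analytic sign.*

**Proof.** Factor $P$ in $\mathcal O_p$. By Puiseux's theorem, each irreducible factor vanishes either only at $p$, or exactly on an injective analytic arc $\gamma$ with $\gamma(0)=p$. In the latter case it changes sign across both halves of the arc. Near $p$, each half is active, is silent, or misses $X^\circ$.

Suppose that $\gamma(u)$ is active for $u<0$ and silent for $u>0$. Choose a vector $\mathbf e$ such that $\partial_{\mathbf e}P(\gamma(u))\not\equiv0$, and an integer $\nu$ with $2\nu$ greater than its order at $u=0$. We have

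$$P(\gamma(u)+\tau\mathbf e)=\tau\big(\partial_{\mathbf e}P(\gamma(u))+O(\tau)\big)\ne0$$

for small $u$ and $0<|\tau|\le u^{2\nu}$. So for small $\delta$, the map $\Phi(u,v)=\gamma(\delta u)+(\delta u)^{2\nu}v\mathbf e$ is a corner.

Thus no arc has both an active and a silent half. If $g$ is the product of the factors with an active half, then $a\operatorname{sgn}g$ is a.e. constant on $X$ near $p$. □

## 4. Rational Realization

Our approximants use a variant of Newman's function [9] which reproduces the sign of $t$, but only within a large factor. For an integer $1\le N\le L$, put

$$r(t)=\sum_{i=0}^{\lceil2L/N\rceil}\frac{2^{Ni}t}{1+4^{Ni}t^2},\qquad V(t)=\prod_{i=0}^{\lceil2L/N\rceil}(1+4^{Ni}t^2).$$

With $s_i=2^{Ni}|t|$, the $i$th term of $r$ has modulus at most $\min\{s_i,1/s_i\}$. If $e^{-L}\le|t|\le1$, then some $s_i$ lies in $[2^{-N},1]$. Therefore

$$\operatorname{sgn}r(t)=\operatorname{sgn}t,\qquad|r|\le4,\qquad|r(t)|\ge2^{-N-1}\ \text{ for }e^{-L}\le|t|\le1.\tag{4.1}$$

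The polynomials $V$ and $rV$ have degree at most $CL/N$, and $1\le V\le e^{CL^2/N}$ on $[-1,1]$.

**Theorem 4.1.** *For a suitable $\Pi$ and every large $L$, there is a polynomial satisfying* (2.1) *with:*

(a) *$D=CL$ and $S=CL^2$, for any $a$;*

(b) *$D=CL^{1/2}$ and $S=CL^{3/2}$, if $a$ has no corner;*

(c) *$D=CN$ and $S=CL^2/N$, for any integer $\sqrt L\le N\le L$, if $a$ is an analytic sign.*

**Proof.** Let $h$ be a common denominator of the coordinates of $z$. After squaring and scaling, $0\le h\le1$ on $X$. Each construction involves finitely many fixed polynomials $g_j$. We scale them so that $\|g_j\|_X\le1$, and take $\Pi=h\prod g_j$. On $X_L$ we then have $e^Lh\ge1$ and $|g_j|\ge e^{-L}$.

(a) Write $a=B(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_J)$ a.e., where $B$ takes the values $\pm1$. By Weierstrass' theorem there is a polynomial $T$ on $\mathbb R^J$ with $T(\rho)B(\operatorname{sgn}\rho)\ge1$ whenever all $|\rho_j|\in[1/4,4]$. Take $N=1$ and

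$$Q=T(r(g_1),\dots,r(g_J))\prod_jV(g_j)^{\deg T}.$$

(b) Cover $M_X$ by finitely many sets $U_j$ from Lemma 3.2, with polynomials $g_j$. By Weierstrass' theorem there are polynomials $\phi_j(z)$ with $|\phi_j|\le1$ on $M_X\setminus U_j$ and $\max_j|\phi_j|\ge2$ on $M_X$. Put

$$F=\sum_j\phi_j(z)^{2N}r(g_j).$$

The terms with $z\in U_j$ make nonnegative contributions to $aF$, and the others have modulus at most $4$. So for large $N$,

$$aF\ge4^N2^{-N-1}-C\ge1\qquad\text{a.e. on }X_L.$$

For a fixed large integer $C_1$, the function $Q=F\,(e^Lh)^{C_1N}\prod_jV(g_j)$ is a polynomial. Its degree is at most $C(N+L/N)$, and $\ln\|Q\|_X\le C(NL+L^2/N)$. Take $N=\lceil\sqrt L\rceil$.

(c) For $p\in X$ take $\Psi_{pj}$ and $g_{pj}$ from Lemma 3.3. Replace the coefficients of $\Psi_{pj}$ by their Taylor polynomials of degree $N$, and call the result $\Psi_{pj}^{(N)}$.

Choose $\delta_p$ so small that the lemma holds on the ball $B(p,2\delta_p)$, and $|\Psi^{(N)}_{pj}-\Psi_{pj}|\le C16^{-N}$ there. Since $z$ is bounded, $|\Psi_{pj}^{(N)}|\le C_p^N$ on $X'$.

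Choose a polynomial $\phi_p(x)$ which, on $X$, takes values in $[0,2]$, is at least $1$ in $B(p,\delta_p)$, and is at most $1/(8C_p)$ outside $B(p,2\delta_p)$. Put

$$F_p=\phi_p^N\sum_j\Psi_{pj}^{(N)}\,r(g_{pj}).$$

Then $aF_p\ge-C8^{-N}$ a.e. on $X$, and $aF_p\ge2^{-N-1}-C8^{-N}$ a.e. on $X_L\cap B(p,\delta_p)$.

Cover $X$ by finitely many of the balls $B(p,\delta_p)$, and let $F=2^{N+2}\sum_pF_p$. For large $N$ we have $aF\ge1$ a.e. on $X_L$.

This time the degree of $F$ in $z$ is bounded independently of $N$. So $Q=F\,(e^Lh)^{C_1}\prod V(g_{pj})$ is a polynomial for a fixed integer $C_1$. Its degree is at most $C(N+L/N)$, and $\ln\|Q\|_X\le C(N+L+L^2/N)$. □

Lemma 2.2 now gives all the lower bounds for $\Lambda$ in Theorems 1.2 and 1.3. In (c), take $N=\lfloor L\rfloor$ for the multiquadric. For the Gaussian, take $N=\lceil L/\sqrt{\ln L}\rceil$, so that $S+D\ln D\le CL\sqrt{\ln L}$.

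## 5. Parity and Slow Convergence

On a line crossing an active point, a classifier behaves at most scales like an odd power. On a line crossing a silent point, it behaves like an even power. Its moduli on the two lines must therefore drift apart, while plurisubharmonicity limits the drift. We begin with the first effect.

**Lemma 5.1.** *Let $\Omega$ be a complex manifold, $S\ge l\ge3$, and let $F$ be holomorphic on $\Omega\times\{|\tau|<1\}$ with $|F|\le e^S$. Let $(w_+,w_-)$ be a random pair of points of $\Omega$ for which $F(w_\pm,\cdot)$ have real Taylor coefficients. Let $s$ be independent of this pair and uniform in $[l,2l]$. Suppose that, with probability at least $1-1/(2l)$, we have for both signs*

$$|F(w_\pm,e^{-s})|\ge1,\qquad\pm F(w_\pm,e^{-s})F(w_\pm,-e^{-s})>0.\tag{5.1}$$

*Suppose also that for every $0<\tau<1$,*

$$\mathbb E\,\big|\ln^+|F(w_+,\tau)|-\ln^+|F(w_-,\tau)|\big|\le\Theta.$$

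*Then $l^2\le20S(2\Theta+5)$.*

**Proof.** By Markov's inequality, with probability at least $1/2$ the pair is such that (5.1) fails only on a set of $s$ of length at most $1$. Fix such a pair and write $F(w_\pm,\tau)=\sum c_i^\pm\tau^i$.

Put $\nu=\lceil S/l\rceil$. Since $|c_i^\pm|\le e^S$, the terms with $i>\nu$ contribute at most $2e^{-l}\le1/10$ for $|\tau|\le e^{-l}$. Let

$$m_\pm(s)=\max_{i\le\nu}|c_i^\pm|e^{-is}.$$

Each $\ln m_\pm$ is convex and piecewise affine, with integer slopes in $[-\nu,0]$. So $[l,2l]$ splits into at most $2\nu+1$ intervals on which both functions are affine.

Consider one of these intervals, of length $\lambda$, and let $i_\pm$ be the maximizing indices on it. Suppose that $s$ satisfies (5.1) and is at distance at least $2$ from the ends. A term of index $i\le\nu$ is then at most $e^{-2|i-i_\pm|}m_\pm(s)$. So the nonmaximal terms with $i\le\nu$ total less than $m_\pm(s)/3$.

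By (5.1) this forces $m_\pm(s)\ge0.6$, so the tail is at most $m_\pm(s)/6$. Hence, at both points $\tau=e^{-s}$ and $\tau=-e^{-s}$,

$$|F(w_\pm,\tau)-c^\pm_{i_\pm}\tau^{i_\pm}|\le m_\pm(s)/2.$$

It follows from (5.1) that $i_+$ is even and $i_-$ is odd. Moreover,

$$\Delta(s):=\ln^+|F(w_+,e^{-s})|-\ln^+|F(w_-,e^{-s})|$$

is within $2$ of $\ln m_+(s)-\ln m_-(s)$, an affine function whose slope has modulus at least $1$.

The admissible $s$ have measure at least $\lambda-5$. So the integral of $|\Delta|$ over the interval is at least

$$(\lambda-5)_+^2/4-2\lambda\ge\lambda^2/4-5\lambda.$$

Sum over the intervals and use the Cauchy–Schwarz inequality:

$$\frac1l\int_l^{2l}|\Delta|\ge\frac l{8\nu+4}-5\ge\frac{l^2}{20S}-5.$$

Taking expectations proves the lemma. □

The next two lemmas bound $\Theta$. The first is a form of Brudnyi's inequality [4], and we include its short proof.

**Lemma 5.2.** *Let $\Omega$ be a connected complex manifold, $T\subset\Omega$ a nonempty compact set, and $\Gamma$ a compact set of real points of a chart. For every bounded continuous plurisubharmonic $\varphi$ on $\Omega$ and every $A\subset\Gamma$ of positive measure,*

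$$\frac1{|A|}\int_A\Big(\sup_\Omega\varphi-\varphi\Big)\le C\ln\Big(2+\frac1{|A|}\Big)\Big(\sup_\Omega\varphi-\sup_T\varphi\Big).$$

*Here $C$ depends only on $\Omega$, $T$, $\Gamma$ and the chart.*

**Proof.** Unless $\varphi$ is constant, we may normalize so that $\sup_\Omega\varphi=0$ and $\sup_T\varphi=-1$. Cover $\Gamma$ by finitely many small real balls $B$. A real ball is not pluripolar, so the two-constants theorem gives a point $x_0\in B$ with $\varphi(x_0)\ge-C$.

Restrict $\varphi$ to a complexified real line through $x_0$. It is nonpositive and subharmonic on a disc centered at $x_0$ whose radius is four times the diameter of $B$. By the Riesz decomposition, on the part of the line in $B$,

$$-\varphi(\zeta)\le C+\int\ln^+\frac1{|\zeta-\eta|}\,d\mu(\eta),$$

where $\mu$ has mass at most $C$. Jensen's inequality bounds the integral of $e^{-\varphi/C}$ over this real segment, for large $C$. Polar coordinates give $\int_Be^{-\varphi/C}\le C$. Apply Jensen's inequality once more, on $A$. □

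**Lemma 5.3.** *Let $\varphi$ be subharmonic on $\{|\zeta|<\delta\}$, with $0\le\varphi\le1$. For $l\ge3$,*

$$\frac1l\int_l^{2l}|\varphi(\delta e^{-s})-\varphi(-\delta e^{-s})|\,ds\le\frac C{l^2}.$$

**Proof.** Take $\delta=1$. Write $\varphi=h-\int g(\cdot,\eta)\,d\mu(\eta)$, where

$$g(\zeta,\eta)=\ln\Big|\frac{1-\bar\eta\zeta}{\zeta-\eta}\Big|,$$

the function $h$ is harmonic with values in $[0,1]$, and $\int\ln(1/|\eta|)\,d\mu\le1$.

By Harnack's inequality, $h$ and the part of $\mu$ in $\{|\eta|\ge e^{-l/2}\}$ contribute at most $Ce^{-l/2}$. The rest of $\mu$ has mass at most $2/l$. Finally,

$$\int_0^1|g(x,\eta)-g(-x,\eta)|\frac{dx}x\le2\int_0^\infty\ln\Big|\frac{x+1}{x-1}\Big|\frac{dx}x<\infty$$

uniformly in $\eta$. □

In each application of Lemma 5.1 we take $l=L/C_2$, with a sufficiently large constant $C_2$. Then $S\ge l$ by Lemma 2.1.

**Proof of Theorem 1.2.** It remains to show that, if $a$ has a corner $\Phi$, every $(S,L)$-classifier $f$ has $S\ge L^2/C$.

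First, there is $\kappa>0$ such that $|\Phi^{-1}(B)|\le C|B|^\kappa$ for all Borel sets $B\subset X$. Indeed, take an $n\times n$ minor $J\not\equiv0$ of $D\Phi$. By analyticity, $|\{|J|<\varepsilon\}|\le C\varepsilon^{1/C}$. Complete $\Phi$ by the remaining coordinates to a map with Jacobian $\pm J$. The set $\{|J|\ge\varepsilon\}$ is covered by $C\varepsilon^{-m-2}$ balls of radius $\varepsilon/C$, on each of which this map is injective and $|J|\ge\varepsilon/2$. Hence

$$|\Phi^{-1}(B)|\le C\varepsilon^{1/C}+C\varepsilon^{-m-3}|B|,$$

and we optimize in $\varepsilon$.

By Fubini's theorem, fix $w$ such that (1.2) holds for a.e. $(u,v)$, and $(af)(\Phi(u,v,w))\ge1$ outside a set of area $Ce^{-\kappa L}$. For a small $\delta$ independent of $w$, the function

$$F(u,\tau)=f(\Phi(u,\delta\tau,w))$$

is holomorphic and bounded by $e^S$ for $|u|<\delta$, $|\tau|<1$.

Take $w_\pm=\pm\delta e^{-s'}$, with $s'$ uniform in $[l,2l]$. The four points occurring in (5.1) have densities at most $Ce^{4l}$. So (5.1) fails with probability at most $Ce^{4l-\kappa L}\le1/(2l)$.

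Lemma 5.3, applied to $S^{-1}\ln^+|F(\cdot,\tau)|$, gives $\Theta=CS/l^2$. By Lemma 5.1, $l^2\le CS(1+S/l^2)$, whence $S\ge l^2/C$. □

**Proof of Theorem 1.3.** Only the upper bound on $\Lambda$ for the Gaussian remains. Let $Q$ be the polynomial of Lemma 2.1, of degree at most $D=\lceil CS/\ln S\rceil$. We show that $SD\ge L^2/C$, which gives $L\le CS/\sqrt{\ln S}$.

Take $P_0$ from Lemma 3.1, of degree $\nu$. Choose real linear coordinates $(x',x_n)$ in which $x_n^\nu$ occurs in $P_0$. Let $Z$ be the part of $\{P_0=0\}\subset\mathbb C^n$ over which the discriminant in $x_n$ is nonzero. It is a $\nu$-sheeted covering, connected because $P_0$ is irreducible.

The active and the silent zeros of $P_0$ each contain an open piece of a real hypersurface, so both are Zariski dense in $Z$. Choose small closed real balls $\Gamma_-$ of active points and $\Gamma_+$ of silent points in charts $x'$ of $Z$.

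Let $T\subset Z$ be the full preimage of a closed complex ball $B$ in the base. Let $\Omega\subset Z$ be a connected, relatively compact open set containing $T$ and $\Gamma_\pm$.

After multiplying $P_0$ by a large constant, the implicit function theorem gives a bounded holomorphic map $\Phi$ on $\Omega\times\{|\tau|<1\}$. It moves only the last coordinate, and

$$\Phi(w,0)=w,\qquad P_0(\Phi(w,\tau))=\tau.$$

We may also assume that the $\nu$ points over each $x'\in B$ stay uniformly separated. Put $F=Q\circ\Phi$. Then $|F|\le e^{S+CD}\le e^{2S}$.

Take $w_\pm$ uniform in $\Gamma_\pm$. Near $\Gamma_\pm\times\{0\}$, the map $\Phi$ restricts to a real diffeomorphism into $X$. So (5.1) fails with probability at most $Ce^{2l-L}\le1/(2l)$.

Fix $\tau$ and divide $Q$ by $P_0-\tau$ with respect to $x_n$. The remainder $\sum_{i<\nu}b_i(x')x_n^i$ has total degree at most $D$, and agrees with $Q$ on $\Phi(\Omega,\tau)$. Lagrange interpolation on the $\nu$ sheets gives

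$$\sup_B|b_i|\le C\sup_T|F(\cdot,\tau)|.$$

A polynomial of degree $D$ grows by at most $e^{CD}$ from $B$ to a fixed bounded set. Therefore

$$\sup_\Omega|F(\cdot,\tau)|\le e^{CD}\sup_T|F(\cdot,\tau)|.$$

Lemma 5.2, applied to $\ln^+|F(\cdot,\tau)|$ with $A=\Gamma_\pm$, gives $\Theta=CD$. By Lemma 5.1, $l^2\le CSD$. □

Proposition 1.1 and its multiquadric version follow from these two theorems, Lemma 3.4 and the last paragraph of Sec. 2.

## 6. Intermediate Rates for Kernel Approximation

We now construct the sets of Theorem 1.1. The idea is to attach to two given regions two families of cones, which become thinner where the regions are harder to tell apart. An approximant can then distinguish either the cones or the regions, and balancing the two choices produces a new exponent.

Define polynomials $G_j,H_j$ on $[-1,1]^j$ as follows. Start with

$$G_1=x^2/2,\quad H_1=x,\qquad G_2=(u^2-3v^2)(3u^2-v^2)/10,\quad H_2=u^2-v^2.$$

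Given $G_j(x)$ and $H_j(x)$, put $\eta=G_jH_j/4$ and introduce two new variables $u,v$:

$$G_{j+2}=G_j\eta^2(u^2+v^2)^4-\big(4u^2v^2-2\eta(u^4-v^4)\big)^2,\qquad H_{j+2}=u^2-v^2.$$

By induction, $G_j\le1/2$ and $|H_j|\le1$ on the cube, and $G_j(0)=0$. Set

$$W_j^\pm=\{G_j>0,\ \pm H_j>0\},\qquad E_{j+1}=\{(x,t)\in[-1,1]^{j+1}:t^2<G_j(x),\ H_j(x)<0\}.$$

With $\rho=u^2+v^2$ and $\gamma=(u^2-v^2)/\rho$, we have

$$G_{j+2}=\rho^4\big[G_j\eta^2-(1-\gamma^2-2\eta\gamma)^2\big].\tag{6.1}$$

Suppose that $G_{j+2}>0$. Then $G_j>0$, $0<|\eta|\le1/8$, and $|1-\gamma^2-2\eta\gamma|<|\eta|$. Hence $1-\gamma^2<3|\eta|$ and $\gamma\operatorname{sgn}\eta>-1/2$. Together these force $\gamma\operatorname{sgn}\eta>1/2$.

The ratio of the smaller of $u^2,v^2$ to the larger is $(1-\gamma^2)/(1+|\gamma|)^2$. Also $G_{j+2}\le\rho^4/128\le\rho/2$. Consequently

$$(x,u,v)\in W_{j+2}^+\ \Longrightarrow\ x\in W_j^+,\quad v^2\le\tfrac13G_j(x)\,u^2,\quad u^2\ge G_{j+2}.\tag{6.2}$$

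The same holds for the minus sign, with $u$ and $v$ exchanged.

The next two lemmas measure, from above and from below, how hard it is to separate $W_j^+$ from $W_j^-$.

**Lemma 6.1.** *Let $l\ge1$ and let $N\ge\max\{1,l^{1-2/j}\}$ be an integer. There are polynomials $A_\pm$ of degree at most $CNl^{1/j}$, with $1\le A_\pm\le\exp(CNl^{2/j})$ on $[-1,1]^j$, such that*

$$A_\pm\ge A_\mp\ \text{ on }W_j^\pm,\qquad A_\pm\ge e^NA_\mp\ \text{ on }W_j^\pm\cap\{G_j\ge e^{-l}\}.$$

**Proof.** For $j=1$ take

$$A_\pm=\prod_{i=0}^{\lceil l\rceil}\big(1+(1\pm e^ix)^2\big)^N.$$

For $x>0$, each factor of $A_+$ exceeds the corresponding factor of $A_-$. If also $G_1\ge e^{-l}$, then some $y=e^ix$ lies in $[1,e]$, where $1+(1+y)^2\ge e\,(1+(1-y)^2)$. The case $x<0$ is symmetric.

For the other cases put

$$B_+=1+(3e^{2l}u^2)^m,\qquad B_-=1+(3e^{2l}v^2)^m.$$

If $u^2\ge v^2$, then $B_+\ge B_-$. If $u^2\ge e^{-l}$, then

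$$B_+/B_-\ge\tfrac12\min\{3e^l,u^2/v^2\}^m.\tag{6.3}$$

On $W_2^+$ we have $u^2>3v^2$ and $u^2\ge G_2$, and symmetrically on $W_2^-$. So for $j=2$ we take $A_\pm=B_\pm$ with $m=N+1$.

To pass from $j$ to $j+2$, put $l'=l^{j/(j+2)}$, so that $N\ge l'$. Take the polynomials $A_\pm$ for $(j,l',N)$ and multiply them by $B_\pm$, with $m=\lceil N/l'\rceil$.

By (6.2), both ratios $A_+/A_-$ and $B_+/B_-$ are at least $1$ on $W_{j+2}^+$. Suppose also that $G_{j+2}\ge e^{-l}$. If $G_j\ge e^{-l'}$, the first ratio is at least $e^N$. Otherwise, (6.2) and (6.3) show that the second is at least $\frac12(3e^{l'})^m\ge e^N$. The minus sign is symmetric.

The degree of the products is at most $CNl^{1/(j+2)}$. Their logarithms are at most

$$CN\big((l')^{2/j}+l/l'\big)=2CNl^{2/(j+2)}.\qquad\square$$

**Lemma 6.2.** *Fix $0<\delta<1$ and let $\Omega_j\subset\mathbb C^j$ be the polydisc of radius $\delta$ about $0$. For large $l$ there is a random pair $x_\pm\in W_j^\pm\cap\Omega_j$ with the following properties.*

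(a) *Each $x_\pm$ has density at most $e^{Cl}$, and $G_j(x_\pm),\,|H_j(x_\pm)|\ge e^{-Cl}$.*

(b) *For every continuous plurisubharmonic $\varphi:\Omega_j\to[0,1]$,*

$$\mathbb E\,|\varphi(x_+)-\varphi(x_-)|\le Cl^{-2/j}.$$

**Proof.** For $j=1$, take $x_\pm=\pm\delta e^{-s}$ with $s$ uniform in $[l,2l]$, and use Lemma 5.3.

Next let $\varphi:\Omega_2\to[0,1]$ be continuous and plurisubharmonic. Its maximum $\mathcal M(s)$ on the complex ball of radius $e^s$ is convex and nondecreasing for $s<\ln\delta$. Hence $\mathcal M(1-l)-\mathcal M(-l)\le2/l$ for large $l$.

Apply Lemma 5.2 to $\varphi(e^{-l}\,\cdot)$, with the balls of radii $e$ and $1$. For any subset $A$ of the real unit disc with positive area,

$$\frac1{|A|}\int_A|\varphi(e^{-l}\omega)-\mathcal M(-l)|\,d\omega\le\frac Cl\ln\Big(2+\frac1{|A|}\Big).\tag{6.4}$$

This settles $j=2$. Take $x_\pm=e^{-l}\omega_\pm$, where $\omega_\pm$ is uniform in a fixed closed disc contained in $W_2^\pm\cap\{|\omega|<1\}$.

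To pass from $j$ to $j+2$, take the pair $x_\pm$ for $j$ with the parameter $l'=l^{j/(j+2)}$. For a value $x$ of $x_\pm$, let $A_x$ be the set of $\omega=(u,v)$ with $1/2\le|\omega|\le1$ for which the bracket in (6.1) is at least $G_j\eta^2/2$.

The function $1-\gamma^2-2\eta\gamma$ has opposite signs at $\gamma=\pm1$. It is uniformly Lipschitz in the polar angle of $\omega$. Therefore

$$|A_x|\ge\sqrt{G_j}\,|\eta|/C\ge e^{-Cl'}.$$

Given $x_\pm$, draw $\omega_\pm$ uniformly from $A_{x_\pm}$, and take the new points $(x_\pm,e^{-l}\omega_\pm)$. By (6.1) and (6.2), they lie in $W_{j+2}^\pm$ and satisfy (a).

For $\varphi$ on $\Omega_{j+2}$ put

$$\psi(x)=\max\{\varphi(x,\omega):\omega\in\mathbb C^2,\ |\omega|\le e^{-l}\}.$$

This is a continuous plurisubharmonic function from $\Omega_j$ to $[0,1]$. By (6.4),

$$\mathbb E\,|\varphi(x_\pm,e^{-l}\omega_\pm)-\psi(x_\pm)|\le Cl'/l.$$

By induction, $\mathbb E\,|\psi(x_+)-\psi(x_-)|\le C(l')^{-2/j}$. Both bounds equal $Cl^{-2/(j+2)}$. □

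**Proof of Theorem 1.1.** Let $j=d-1$ and $E=E_d\times[-1,1]^{n-d}$.

We first construct an approximant. Let $g=(G_j-t^2)/C_0$, where $C_0\ge1$ is chosen so that $\|g\|_X\le1$, and put $\Pi=g$. Take $N=\lceil L^{1-1/j}\rceil+4$, and let $A_\pm$ come from Lemma 6.1 with $l=L$. Define

$$F=r(g)A_--A_+.$$

Where $g<0$, we have $a=-1$ and $F\le-1$. Where $g\ge e^{-L}$, we have $G_j\ge e^{-L}$, and there are two cases, both using (4.1) and $N\ge5$. Over $W_j^+$, the label is $-1$ and $F\le(4-e^N)A_-\le-1$. Over $W_j^-$, the label is $1$ and $F\ge(2^{-N-1}e^N-1)A_+\ge1$.

So $Q=V(g)F$ satisfies (2.1) with $D=CL$ and $S=CL^{1+1/j}$. By Lemma 2.2,

$$\Lambda(R)\ge(\ln R)^{j/(j+1)}/C.$$

Conversely, let $f$ be an $(S,L)$-classifier. By Fubini's theorem we may fix the last $n-d$ variables and assume $n=d$. Near the origin write

$$\tfrac12\big(f(x,t)+f(x,-t)\big)=f_0(x,t^2),$$

with $f_0$ holomorphic. Since $G_j(0)=0$, for a small fixed $\delta$ the function

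$$F(x,\tau)=f_0\big(x,G_j(x)+\delta\tau\big)$$

is holomorphic and bounded by $e^S$ on $\Omega_j\times\{|\tau|<1\}$.

Let $l=L/C_2$. Take $x_\pm$ from Lemma 6.2 with the parameter $l/C_3$, where $C_3$ is so large that $G_j(x_\pm)\ge e^{-l}$.

For $s$ uniform in $[l,2l]$, the values of $F$ in (5.1) are averages of values of $f$ at real points $(x_\pm,t)\in X$. At these points $t^2-G_j(x_\pm)$ equals $\delta e^{-s}$ or $-\delta e^{-s}$. Each of the eight points has density at most $e^{Cl}$. So $af\ge1$ at all of them, except with probability at most $e^{Cl-L}\le1/(2l)$.

The label is even in $t$. It changes across $t^2=G_j$ over $W_j^-$, and it is constant over $W_j^+$. Hence (5.1) holds with the required probability.

Lemma 6.2(b), applied to $S^{-1}\ln^+|F(\cdot,\tau)|$, gives $\Theta=CSl^{-2/j}$. By Lemma 5.1,

$$l^2\le CS\,(1+Sl^{-2/j}),$$

so $S\ge l^{1+1/j}/C$. Lemma 2.1 now gives $\Lambda(R)\le C(\ln R)^{j/(j+1)}$, and $j/(j+1)=1-1/d$. □

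We end with one family of curves which displays all three rates of Proposition 1.1.

**Example 6.1.** Let $n=2$, $1/2\le\beta\le2$, and

$$P_\beta=(x_1^2-\tfrac14)(x_1-\beta)-x_2^2,\qquad E=\{P_\beta>0,\ x_1<\tfrac12\}.$$

For the Gaussian kernel,

$$\Lambda(R)\asymp\begin{cases}\ln R,&1\le\beta\le2,\\ \ln R/\sqrt{\ln\ln R},&1/2<\beta<1,\\ \sqrt{\ln R},&\beta=1/2.\end{cases}$$

**Proof.** For $\beta>1/2$, the irreducible cubic $P_\beta=0$ consists of the oval $\partial E$ and a branch in $\{x_1\ge\beta\}$. If $\beta\ge1$, this branch misses $X^\circ$, and $a=\operatorname{sgn}P_\beta$ a.e.

If $1/2<\beta<1$, then $a$ is an analytic sign. A polynomial with sign $a$ would contain $P_\beta$ to an odd power. It would then change sign across the second branch, where $a$ is constant. So Theorem 1.3 applies.

If $\beta=1/2$, use the analytic coordinates $u,v=(x_1-\frac12)\sqrt{x_1+\frac12}\pm x_2$ near $(\frac12,0)$. There $E=\{u<0,\ v<0\}$, which is a corner. □
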